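# What Collapsing Is Worth: A Sharp Comparison of Gibbs Samplers for Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for latent Dirichlet allocation (LDA) is widely believed to converge faster when the parameters are integrated out. The collapsed Gibbs sampler pays for this by storing an assignment for every token and updating the tokens in sequence. The uncollapsed sampler needs neither. We determine the largest gain that collapsing can bring. On every corpus, and for all Dirichlet parameters $\alpha,\eta>0$, the two samplers have the same relaxation time and asymptotic variances per sweep, up to a factor that does not grow with the corpus, the vocabulary or the number of topics. For sparse priors, with total mass at least one in the prior on each topic, the worst-case factor is of order exactly $1/(\alpha\eta)$. For the partially collapsed sampler it is of order exactly $1/\eta$, which answers the random-scan form of a question of Magnusson et al. The proof rests on a second-order inequality for the collapsed sampler whose constant is unaffected by sparsity. We also show that the factor can be avoided without storing assignments, provided that random numbers can be replayed.

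## 1 Introduction

Latent Dirichlet allocation [2] can be fitted in two representations. The uncollapsed one keeps the topics $\Phi$ and the document proportions $\Theta$ as variables. The collapsed one integrates them out and keeps only the topic assignments. Since the work of Griffiths and Steyvers [7], collapsed algorithms have repeatedly been reported to make more progress per pass through the data [1, 16, 19].

Collapsing has a cost. A collapsed update subtracts the current contribution of a token from the counts, so that contribution must be stored. Foulds et al. [5] met this obstacle when designing the variational algorithm SCVB0. They removed the per-token memory by dropping the subtraction, arguing that it matters little for large corpora and long documents. Their work raises a basic question. How much is lost when an algorithm forgets its tokens?

For Gibbs samplers the question can be posed without any approximation error. The uncollapsed sampler carries only count tables between sweeps, and it treats all tokens in parallel. It has the same stationary distribution as the collapsed sampler, so any loss is a loss of speed. Classical theory [12, 13] gives conditions under which collapsing helps, but no limit on how much. Magnusson et al. [14, Section 4.1] describe it as open whether their partially collapsed sampler for LDA mixes more slowly than the collapsed one, and by how much. Terenin et al. [20, Appendix A] raise the opposite possibility, that collapsing becomes harmful as the corpus grows.

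In this work we bound the gain and the loss uniformly over all corpora. Suppose that $\alpha,\eta\le1\le W\eta$, where $W$ is the vocabulary size, as in the large-scale experiments of [5]. Up to absolute constants, the worst-case slowdown per sweep relative to the collapsed sampler is as follows.

| Parameters kept | Worst-case slowdown |
|---|---|
| $\Theta$ only | $1/\alpha$ |
| $\Phi$ only | $1/\eta$ |
| $\Theta$ and $\Phi$ | $1/(\alpha\eta)$ |

In the other direction, the random-scan collapsed sampler never has more than twice the relaxation time of the others. The comparison is an inequality between operators, so it applies to every eigenvalue and every statistic. It assumes nothing about the data, and it holds even when all of the samplers mix exponentially slowly. We also give an exact sampler that regenerates its assignments from their random numbers and loses only an absolute constant.

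## 2 Background

LDA draws topics $\phi_k\sim\mathrm{Dirichlet}(\eta)$, $k=1,\dots,K$, over $W$ words, and proportions $\theta_j\sim\mathrm{Dirichlet}(\alpha)$ for each of $D$ documents. We number the tokens of the whole corpus $i=1,\dots,C$. Token $i$ lies in document $j_i$, has topic $z_i\sim\theta_{j_i}$, and shows the word $w_i\sim\phi_{z_i}$.

Fix any corpus and any $K\ge2$. Let $N^\Theta_{jk}$, $N^\Phi_{wk}$ and $N^Z_k$ count the tokens assigned to topic $k$ in document $j$, with word $w$, and overall. Put
$$a_{jk}=N^\Theta_{jk}+\alpha,\qquad b_{wk}=N^\Phi_{wk}+\eta,\qquad A_k=N^Z_k+W\eta .$$
Given $z$, the $\theta_j$ and $\phi_k$ are independent Dirichlet vectors with parameters $a_{j\cdot}$ and $b_{\cdot k}$. The posterior of $z$ and its conditionals are
$$\pi(z)\propto\frac{\prod_{jk}\Gamma(a_{jk})\prod_{wk}\Gamma(b_{wk})}{\prod_k\Gamma(A_k)},\qquad 
q_{ik}(z)\triangleq\pi(z_i=k\mid z_{\neg i})\propto\frac{a^{\neg i}_{j_ik}\,b^{\neg i}_{w_ik}}{A^{\neg i}_k},\tag{1}$$
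where $\neg i$ means that token $i$ is left out.

### 2.1 Four Gibbs samplers

Let $Y$ denote the parameters that a sampler keeps: $\emptyset$, $\Theta$, $\Phi$ or $(\Theta,\Phi)$.

> **Algorithm 1.** One sweep of the sampler $P_Y$
>
> 1. Draw $Y$ given $z$.
> 2. If $Y=(\Theta,\Phi)$, redraw all the $z_i$ independently given $Y$. Otherwise repeat $C$ times: pick $i$ uniformly and redraw $z_i$ given $Y$ and $z_{\neg i}$.

Thus $P_\emptyset$ is the random-scan collapsed sampler, $P_\Phi$ is the random-scan form of the sampler in [14], and $P_{\Theta,\Phi}$ is the usual uncollapsed sampler. We regard each as a Markov chain on $z$.

### 2.2 Measuring convergence

Unless marked otherwise, expectations, inner products and norms refer to the joint posterior. For self-adjoint operators, $A\preceq B$ means that $B-A$ is positive semidefinite. Define
$$E_i^Y=\mathbb E[\,\cdot\mid Y,z_{\neg i}],\qquad \mathcal L_Y=\sum_i(I-E_i^Y).$$
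We drop the index when $Y=\emptyset$, and write
$$\mathcal E(\psi)=\langle\psi,\mathcal L\psi\rangle=\sum_i\mathbb E\operatorname{Var}(\psi\mid z_{\neg i}),\qquad \mathcal S=\mathcal L(I+\mathcal L)^{-1}.$$

For a function $F$ of $z$ we have $\langle F,(I-P_Y)F\rangle=\langle F,\chi(\mathcal L_Y)F\rangle$. For the random scans, $\chi(\lambda)=1-(1-\lambda/C)^C$. For $Y=(\Theta,\Phi)$ the projections $E^Y_i$ commute, so $\mathcal L_Y$ has integer spectrum and $\chi(\lambda)=\min(1,\lambda)$. In all cases, on $[0,C]$,
$$\frac{\lambda}{1+\lambda}\le\chi(\lambda)\le\min(1,\lambda)\le\frac{2\lambda}{1+\lambda}.\tag{2}$$
In particular, each $P_Y$ is reversible and positive semidefinite, and
$$\mathcal S\preceq I-P_\emptyset\preceq2\mathcal S.\tag{3}$$
We will also use the following identity, valid for any bounded $A\succeq0$:
$$\langle F,A(I+A)^{-1}F\rangle=\min_G\big\{\|F-G\|^2+\langle G,AG\rangle\big\}.\tag{4}$$
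The minimizer is $G=(I+A)^{-1}F$.

Write $1=\lambda_1(P)\ge\lambda_2(P)\ge\cdots$ for the eigenvalues of a reversible chain, and $\tau(P)=1/(1-\lambda_2(P))$ for its relaxation time. The asymptotic variance $\operatorname{av}(F,P)$ is the limit of $t$ times the variance of the average of $F$ over $t$ stationary sweeps. Finally, put $\alpha_*=\min(1,\alpha)$, $\eta_*=\min(1,\eta)$, and
$$\delta_\Theta=\alpha_*,\qquad\delta_\Phi=\eta_*,\qquad\delta_{\Theta,\Phi}=\alpha_*\eta_* .$$

## 3 Uncollapsing a Collapsed Update

Comparing a sweep of $P_Y$ with a single collapsed update loses a factor of $C$. To avoid this, we represent all collapsed updates at once by moves that leave $Y$ fixed.

Fix a function $\psi$ of $z$, and let $z^{i\to l}$ be $z$ with token $i$ moved to topic $l$. Define the *flux* of that move, and two related quantities, by
$$f_{il}=q_{il}\big(\psi(z^{i\to l})-\psi(z)\big),\qquad d_i=\psi-E_i\psi,\qquad e_i=\sum_lq_{il}\big(\psi(z^{i\to l})-\psi(z)\big)^2 .$$
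Note that $f_{il}=0$ when $l=z_i$. Writing $\mathcal E$ for $\mathcal E(\psi)$, we have
$$d_i=-\sum_lf_{il},\quad d_i^2\le e_i,\quad\sum_lf_{il}^2\le e_i,\quad\sum_i\mathbb Ed_i^2=\mathcal E,\quad\sum_i\mathbb Ee_i=2\mathcal E.\tag{5}$$

The three count tables correspond to three kinds of *groups* of tokens: the documents, the sets of tokens showing a given word, and the whole corpus. Groups of different kinds are counted separately, so each token lies in three groups. For a group $g$, let $N_{gl}$ be the number of its tokens in topic $l$, and define
$$T_{gl}=\sum_{i\in g}|f_{il}|,\qquad\mathcal T=\sum_{g,l}\mathbb E\,\frac{T_{gl}^2}{N_{gl}+1}.\tag{6}$$

**Lemma 3.1.** *For $Y\ne\emptyset$ there are functions $X_i(Y,z)$ with $\mathbb E[X_i\mid z]=d_i$ and $E_i^YX_i=0$, whose sum $X$ satisfies*
$$\|X\|^2+\sum_i\|X_i\|^2\le\|\mathcal L\psi\|^2+\mathcal E+\frac{2\mathcal T+6\mathcal E}{\delta_Y}.$$

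*Proof.* Put $\xi_{jl}=\theta_{jl}/\mathbb E[\theta_{jl}\mid z]$ if $\Theta$ is kept, and $\xi_{jl}=1$ otherwise. Define $\zeta_{wl}$ from $\phi_{wl}$ in the same way. Let
$$X_i=-\sum_lf_{il}\,\xi_{j_il}\,\zeta_{w_il}.$$
Given $z$, the arrays $\xi$ and $\zeta$ are independent with mean one, so $\mathbb E[X_i\mid z]=d_i$.

Let $\gamma_l=\Pr(z_i=l\mid Y,z_{\neg i})$. For $l\ne z_i$, the counts of topic $l$ do not include token $i$. The count factors in (1) therefore cancel against the denominators of $\xi$ and $\zeta$, and $q_{il}\xi_{j_il}\zeta_{w_il}=c\gamma_l$, where $c$ depends only on $(Y,z_{\neg i})$. Hence $X_i=c\,(\psi-E_i^Y\psi)$, and $E^Y_iX_i=0$.

It remains to bound the variance given $z$. If $x$ is Dirichlet with parameters $a_u$ and total $A$, then
$$\operatorname{Cov}\Big(\frac{x_u}{\mathbb Ex_u},\frac{x_v}{\mathbb Ex_v}\Big)=\frac{[u=v]A/a_u-1}{A+1}.$$
This matrix is $\preceq\operatorname{diag}(1/a_u)$. Now expand
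$$\xi\zeta-1=(\xi-1)+(\zeta-1)+(\xi-1)(\zeta-1).$$
The three resulting parts of $X-\mathcal L\psi$ are orthogonal given $z$. The products $(\xi-1)(\zeta-1)$ have the tensor product of the two covariance matrices as their covariance. Therefore
$$\operatorname{Var}(X\mid z)\le\sum_l\sum_{i,i'}|f_{il}f_{i'l}|\left(\frac{[j_i=j_{i'}]}{a_{j_il}}+\frac{[w_i=w_{i'}]}{b_{w_il}}+\frac{[j_i=j_{i'}][w_i=w_{i'}]}{a_{j_il}\,b_{w_il}}\right),\tag{7}$$
where terms involving a parameter that is not kept are absent. Since $a_{jl}\ge\alpha_*(N^\Theta_{jl}+1)$ and $b_{wl}\ge\eta_*(N^\Phi_{wl}+1)$, the expectation of (7) is at most $2\mathcal T/\delta_Y$. The same calculation for one token gives $\operatorname{Var}(X_i\mid z)\le3e_i/\delta_Y$. Adding the squared conditional means and using (5) completes the proof. ∎

## 4 An Alternative Perspective: Pairs of Tokens

We now need to bound $\mathcal T$. The Cauchy–Schwarz inequality bounds $T_{gl}^2$ by a local energy times $\sum_{i\in g}q_{il}$. This total rate can be far larger than $N_{gl}+1$, for instance when many tokens are drawn toward a count that is currently zero. Such states are unlikely, but we cannot discard them, since the bottlenecks of a chain lie among its unlikely states. We instead expand the square in (6) and study the tokens two at a time.

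Fix $i\ne i'$ and the assignments $y$ of all other tokens. A superscript $\circ$ marks counts computed from $y$ alone. Define
$$\kappa_k=\sum_{g\ni i,i'}\frac1{N^\circ_{gk}+1}.$$

**Definition.** A positive distribution $\pi$ on $\{1,\dots,K\}^C$, with a family of groups, satisfies the *pair condition* with constants $n,R\ge1$ if each token lies in at most $n$ groups and the following holds. For each unordered pair $\{i,i'\}$ and each $y$, there are probability vectors $p,p'$ and positive numbers $\mu,\rho_1,\dots,\rho_K$ such that
$$\pi(y,z_i=k,z_{i'}=k')=\mu\,p_kp'_{k'}\,\rho_k^{[k=k']},\qquad\rho_k\ge\frac1R,\qquad\Big|1-\frac1{\rho_k}\Big|\le R\kappa_k.\tag{8}$$

LDA satisfies this condition with
$$n=3,\qquad R=1+\frac1{W\eta}.$$
Indeed, (1) gives the factorization with $p_k\propto a^\circ_{j_ik}b^\circ_{w_ik}/A_k^\circ$, the analogous $p'$, and
$$\frac1{\rho_k}=\Big(1-\frac{[j_i=j_{i'}]}{a^\circ_{j_ik}+1}\Big)\Big(1-\frac{[w_i=w_{i'}]}{b^\circ_{w_ik}+1}\Big)\Big(1+\frac1{A^\circ_k}\Big).\tag{9}$$
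The right side is at least $1-\kappa_k$. It is at most $1+1/A_k^\circ\le R$, and $1/A^\circ_k\le R/(A_k^\circ+1)\le R\kappa_k$.

The condition puts no upper bound on $\rho_k$. Two tokens may attract each other arbitrarily strongly, as they do under sparse priors.

**Theorem 4.1.** *Under the pair condition, every $\psi$ satisfies*
$$\mathcal T\le1200\,n^3R^6\big(\|\mathcal L\psi\|^2+\mathcal E\big).$$

*Proof.* Appendix A defines a sum $\mathcal H$ of squared second differences of $\psi$ and proves
$$\mathcal T\le5nR^2\,\mathcal H+14n^2R^3\,\mathcal E.\tag{10}$$
Appendix B proves
$$\mathcal H\le2\|\mathcal L\psi\|^2+24nR^2\,\mathcal E+6R\sqrt{n\mathcal E\mathcal T}.\tag{11}$$
Substituting (11) into (10) gives
$$\mathcal T\le10nR^2\|\mathcal L\psi\|^2+134n^2R^4\mathcal E+30n^{3/2}R^3\sqrt{\mathcal E\mathcal T}.$$
The last term is at most $\mathcal T/2+450n^3R^6\mathcal E$. All sums are finite, so we may rearrange to obtain $\mathcal T\le20nR^2\|\mathcal L\psi\|^2+1168n^3R^6\mathcal E$. ∎

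## 5 Convergence Analysis

We can now prove the main result. For $Y\neq\emptyset$ let
$$B_Y=\frac{2^{17}}{\delta_Y}\Big(1+\frac1{W\eta}\Big)^6.$$

**Theorem 5.1.** *For every corpus, every number of topics and all $\alpha,\eta>0$,*
$$\frac1{B_Y}(I-P_\emptyset)\ \preceq\ I-P_Y\ \preceq\ 2(I-P_\emptyset).$$

*Proof.* By (3), it suffices to show that
$$\frac2{B_Y}\,\mathcal S\preceq I-P_Y\preceq2\mathcal S.\tag{12}$$
Given $F(z)$, put $\psi=(I+\mathcal L)^{-1}F$ and
$$Q\triangleq\langle F,\mathcal SF\rangle=\langle\mathcal L\psi,F\rangle=\|\mathcal L\psi\|^2+\mathcal E(\psi).$$

For the left inequality, take $X_i$ from Lemma 3.1. Theorem 4.1 with $n=3$ gives $\mathcal T\le32400R^6Q$, so
$$\|X\|^2+\sum_i\|X_i\|^2\le\frac{64807R^6}{\delta_Y}\,Q\le\frac{B_Y}2Q.$$
Let $G=(I+\mathcal L_Y)^{-1}F$. Since $\mathbb E[X\mid z]=\mathcal L\psi$ and $E_i^YX_i=0$,
$$Q=\langle X,F\rangle=\langle X,F-G\rangle+\sum_i\langle X_i,(I-E_i^Y)G\rangle .$$
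The Cauchy–Schwarz inequality, followed by (4) and (2), gives
$$Q^2\le\frac{B_Y}2Q\,\big(\|F-G\|^2+\langle G,\mathcal L_YG\rangle\big)\le\frac{B_Y}2Q\,\langle F,(I-P_Y)F\rangle .$$

For the right inequality, write $F=\psi+\mathcal L\psi$. By (2),
$$\langle F,(I-P_Y)F\rangle\le2\langle\psi,\mathcal L_Y\psi\rangle+2\|\mathcal L\psi\|^2.$$
Conditioning on $Y$ can only lower an expected conditional variance, so $\langle\psi,\mathcal L_Y\psi\rangle\le\mathcal E(\psi)$. The right side is therefore at most $2Q$. ∎

**Corollary 5.2.** *For every $m$ and every function $F$ of $z$,*
$$\frac{1-\lambda_m(P_\emptyset)}{B_Y}\le1-\lambda_m(P_Y)\le2\big(1-\lambda_m(P_\emptyset)\big),$$
$$\tfrac14\operatorname{av}(F,P_\emptyset)\le\operatorname{av}(F,P_Y)\le2B_Y\operatorname{av}(F,P_\emptyset).$$

*Proof.* The first line follows from the Courant–Fischer theorem. For centered $F$ we have $\operatorname{av}(F,P)=2\langle F,(I-P)^{-1}F\rangle-\|F\|^2$. When $P\succeq0$, this lies between one and two times $\langle F,(I-P)^{-1}F\rangle$. Inversion reverses the order in Theorem 5.1, which gives the second line. ∎

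The slowest modes of an LDA sampler may only permute the topic labels. The corollary does not depend on those modes. It applies separately to each statistic, such as the predictive probability of a held-out word.

### 5.1 Systematic scans

Most implementations of the collapsed sampler visit the tokens in a fixed order. No order escapes the bound.

**Theorem 5.3.** *Let $P$ be one collapsed sweep that updates each token once, in any fixed order. Then for every $F$,*
$$\operatorname{av}(F,P_Y)\le B_Y\big(\operatorname{Var}F+\operatorname{av}(F,P)\big).$$
*Moreover, if $\|P^tF\|\le\|F\|/2$ for all centered $F$, then $\tau(P_Y)\le3B_Yt$.*

*Proof.* The operator $P$ is a product of the projections $E_i$. Let $F$ be centered and solve $(I-P)u=F$. The martingale formula for the asymptotic variance gives $\operatorname{av}(F,P)=\|u\|^2-\|Pu\|^2$.

Apply the factors of $P$ to $u$ one at a time, and let $g_i$ be the part removed by $E_i$. Then $E_ig_i=0$, $\sum_ig_i=F$ and $\sum_i\|g_i\|^2=\operatorname{av}(F,P)$. For $\psi=\mathcal L^{-1}F$,
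$$\langle F,\psi\rangle^2=\Big(\sum_i\langle g_i,d_i\rangle\Big)^2\le\operatorname{av}(F,P)\,\langle F,\psi\rangle .$$
Hence $\langle F,\mathcal L^{-1}F\rangle\le\operatorname{av}(F,P)$. By (12), $\operatorname{av}(F,P_Y)\le B_Y\langle F,(I+\mathcal L^{-1})F\rangle$, which proves the first claim.

For the second, let $\psi$ be a unit eigenfunction of $\mathcal L$ with the smallest positive eigenvalue $\lambda$. For any $G$, orthogonality gives
$$\|\psi-E_iG\|^2=\|d_i\|^2+\|E_i(\psi-G)\|^2\le\|d_i\|^2+\|\psi-G\|^2.$$
Iterating this, we get $\frac14\le\|\psi-P^t\psi\|^2\le t\lambda$. By (12), $\tau(P_Y)\le\frac12B_Y(1+4t)\le 3B_Yt$. ∎

### 5.2 Other models

Suppose that each token shows up to $r$ categorical attributes, each attached to a different table. A table has $K$ independent Dirichlet-distributed rows, and the attribute is drawn from row $z_i$. LDA has one table. The admixture model of population genetics [17] has one table per locus. A latent class model has a single document and $r$ tables. The priors may be asymmetric.

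**Theorem 5.4.** *If all Dirichlet parameters are at least $\delta\in(0,1]$, then Theorem 5.1 holds for the fully uncollapsed sampler of this model, with a constant depending only on $r$ and $\delta$.*

*Proof.* Take as groups the documents, the tokens using a given table, and the tokens showing a given value in a given table. Then $n=2r+1$. Equation (9) now has one factor $1-1/(a^\circ+1)$ for each shared document or value, and one factor $1+1/A^\circ$ for each shared table. The pair condition follows as before, with $R=(1+1/\delta)^r$.

In Lemma 3.1, replace $\xi\zeta$ by the product of the at most $r+1$ normalized parameters that token $i$ would use in topic $l$. The two conditional mean identities are unchanged. When the product is expanded around one, terms involving different sets of Dirichlet vectors are orthogonal. The bracket in (7) therefore becomes $\prod(1+1/a)-1$, where $a$ runs over the posterior Dirichlet parameters shared by the two tokens in topic $l$. This is at most
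$$\delta^{-1}(1+1/\delta)^r\sum_{g\ni i,i'}\frac1{N_{gl}+1}.$$
Theorem 4.1 and the proof of Theorem 5.1 now apply. ∎

## 6 Worst-Case Corpora

We next show that the dependence on the priors cannot be improved. The first example attains all three rates. In the second, the document is arbitrarily long, and the factor $1/\eta$ multiplies a time scale that grows with its length.

**Theorem 6.1.** *Let $K=2$, and let the $C$ tokens show distinct words, with $W\ge\max(2,C)$ and $W\eta\ge C^2$.*

*(a) If each document has one token, then $\tau(P_\emptyset)\le3$ and $\tau(P_Y)\ge1/(64\delta_Y)$ for each $Y\ne\emptyset$.*

*(b) If there is one document and $\alpha=1$, then $\tau(P_\emptyset)\le C+2$ and $\tau(P_\Phi)\ge(C+2)/(192\eta_*)$.*

*Proof.* We begin with the collapsed sampler. The word factors in (1) are constant. Up to a constant, the factor $\prod_k1/\Gamma(A_k)$ equals
$$\prod_k\prod_{0\le m<N_k^Z}\Big(1+\frac m{W\eta}\Big)^{-1}\in[e^{-1/2},1].$$
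Thus $\pi$ is the prior on $z$, reweighted by a function with values in $[\frac12,1]$. Both the variance and $\mathcal E$ are minima of weighted sums of squares, so they are monotone in the unnormalized weights. The reweighting therefore lowers variances, and the spectral gap of $\mathcal L$, by at most a factor of two. This is the perturbation argument of Holley and Stroock [8].

In (a) the prior is uniform and has gap one. By (3), $\tau(P_\emptyset)\le3$.

In (b) the prior conditional probability of topic 1 is $(N_1^{Z\neg i}+1)/(C+1)$. Under the optimal coupling, one random update multiplies the expected Hamming distance between neighboring states by $1-2/(C(C+1))$. Such a contraction factor bounds every nontrivial eigenvalue [11, Theorems 13.1 and 14.6]. The prior therefore has gap at least $2/(C+1)$, and $\tau(P_\emptyset)\le C+2$.

For the other samplers, fix a token $i$ and let $\gamma_k=\Pr(z_i=k\mid Y,z_{\neg i})$. Then
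$$\mathbb E[\gamma_1\gamma_2\mid z_{\neg i}]=q_{i1}\,\mathbb E[\gamma_2\mid z_{\neg i},z_i=1]\le q_{i1}\,\mathbb E\big[\sqrt{\gamma_2/\gamma_1}\mid z_{\neg i},z_i=1\big].\tag{13}$$
The ratio $\gamma_2/\gamma_1$ is a document ratio times a word ratio, and these are independent given $z$. Let
$$\beta(x)=\frac{\Gamma(x+\frac12)^2}{\Gamma(x)\Gamma(x+1)}.$$
Log-convexity of $\Gamma$ shows that $\beta(x)\le1$ and that $\beta(x)/x$ is decreasing. Its limit at zero is $\Gamma(\frac12)^2<4$, so $\beta(x)\le4\min(1,x)$.

If $\Phi$ is kept, the square root of the word ratio has conditional mean
$$\beta(\eta)\,\frac{\Gamma(A_1)\Gamma(A_2)}{\Gamma(A_1-\frac12)\Gamma(A_2+\frac12)}\le\beta(\eta)\frac{\sqrt{A_1(A_2+\frac12)}}{A_2}\le8\eta_* .$$
Here we used $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$, $A_2\ge1$ and $A_1\le2A_2$. If $\Phi$ is not kept, the word ratio is at most 2.

In (a), the square root of the document ratio has mean $\beta(\alpha)\le4\alpha_*$ if $\Theta$ is kept, and equals one otherwise. Since $\mathbb Eq_{i1}=\frac12$, (13) gives $\mathbb E\gamma_1\gamma_2\le16\delta_Y$. The function $F=[z_i=1]$ has variance $\frac14$, and $\langle F,(I-P_Y)F\rangle\le\mathbb E\gamma_1\gamma_2$ by (2). This proves (a).

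In (b), the document ratio is at most $2q_{i2}/q_{i1}$. Since $\sqrt{2q_{i1}q_{i2}}\le1$, (13) gives $\mathbb E\gamma_1\gamma_2\le8\eta_*$. For $F=N_1^Z$ it follows that $\langle F,(I-P_\Phi)F\rangle\le8\eta_*C$. Under the prior, $F$ is uniform on $\{0,\dots,C\}$, so its posterior variance is at least $C(C+2)/24$. This proves (b). ∎

Together with Corollary 5.2, this shows that the supremum of $\tau(P_Y)/\tau(P_\emptyset)$, over all numbers of topics and all corpora with $W\eta\ge1$, is within absolute constant factors of $1/\delta_Y$.

## 7 Collapsing Without Stored Assignments

In these examples a token stays in its topic because it helped to draw the parameters that are used to resample it. The subtraction in (1) removes this feedback. It requires the old assignment, but an assignment can be recomputed from the random number that produced it.

> **Algorithm 2.** One sweep with regenerated assignments
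>
> 1. Take fresh uniform numbers $U_1,\dots,U_C$. In one pass, use $U_i$ to draw $z_i$ with probabilities proportional to $\theta_{j_ik}\phi_{w_ik}$. Accumulate new count tables, discarding each $z_i$.
> 2. With probability $\frac12$, skip this step. Otherwise draw $\ell$ uniformly from $\{0,\dots,C\}$ and visit the first $\ell$ tokens of a uniformly random permutation. For each one, recompute $z_i$ from $(\Theta,\Phi,U_i)$ and subtract it from the counts. Draw a new topic by (1), add it to the counts, and discard it.
> 3. Draw $\Theta$ and $\Phi$ given the counts.

The algorithm makes at most two passes and has working memory $O(K(D+W))$, the same order as SCVB0. It also needs to evaluate the $U_i$ and the permutation on demand. An implementation would generate them from a seed, while our analysis treats them as truly random.

**Theorem 7.1.** *Algorithm 2 is a positive semidefinite chain $P'$ on $(\Theta,\Phi)$, reversible for the posterior. For every corpus, all $\alpha,\eta>0$ and every $m$,*
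$$1-\lambda_m(P')\ge\frac{1-\lambda_m(P_\emptyset)}{64}.$$

*Proof.* Step 2 acts on $z$ by $V=(I+V_0)/2$, where $V_0$ is the random partial sweep. Reversing the order of that sweep does not change its law, so $V_0$ is self-adjoint and $V\succeq0$. We have $P'=\Pi^*V\Pi$, where $\Pi=\mathbb E[\,\cdot\mid z]$ is a contraction. Thus $P'$ is reversible and positive semidefinite, with $\lambda_m(P')\le\lambda_m(V)$. By (3), it suffices to prove $\mathcal S\preceq16(I-V_0)$.

Give the tokens independent uniform times $t_i\in[0,1]$, and write $\mathsf E$ for the average over these times. Obtain $F_t$ from $F$ by applying, in order, the projections $E_i$ with $t_i\le t$. Then $V_0F=\int_0^1\mathsf EF_t\,dt$. Define $F_t^{\neg i}$ in the same way, with $E_i$ omitted. Put
$$s(t)=\sum_i\mathsf E\|(I-E_i)F_t^{\neg i}\|^2,\qquad S(t)=\int_0^ts(u)\,du=\|F\|^2-\mathsf E\|F_t\|^2 .$$
The last equality adds up the squared norm removed by each projection. It follows that
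$$2\langle F,(I-V_0)F\rangle=\int_0^1\big(S(t)+\mathsf E\|F-F_t\|^2\big)\,dt.\tag{14}$$
Projections are contractions, so $\|F_t-F_t^{\neg i}\|\le[t_i\le t]\,\|(I-E_i)F^{\neg i}_{t_i}\|$. Hence $\mathsf E\,\mathcal E(F_t)\le2s(t)+2S(t)$. By (4),
$$\langle F,\mathcal SF\rangle\le\mathsf E\|F-F_t\|^2+2s(t)+2S(t).$$
Integrate against $2(1-t)\,dt$ and use $\int_0^1(1-t)s(t)\,dt=\int_0^1S(t)\,dt$. The result is at most eight times the right side of (14). ∎

## 8 Discussion / Related Work

Liu, Wong and Kong [13] and Liu [12] established the classical orderings for collapsed and grouped Gibbs samplers. The right inequality in Theorem 5.1 is an elementary argument in that tradition. The left inequality is the main contribution here. Mak and Hobert [15] study when the existence of a spectral gap passes to blocked and collapsed variants. For LDA every sampler has a positive gap on each fixed corpus, and the difficulty lies in uniformity over corpora.

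For LDA itself, Newman et al. [16] and Magnusson et al. [14] compare degrees of collapsing experimentally. Terenin et al. [20] give an example in another model where a collapsed sampler is arbitrarily slower than an uncollapsed one. Theorem 5.1 rules this out for random-scan LDA. Zhang and Sisson [21] improve the collapsed sampler by blocking, and Jonasson [9] bounds its mixing time on particular corpora. Any bound on the relaxation time of one of our four samplers now transfers to the other three.

Representing the moves of one chain by those of another is the idea behind the comparison method of Diaconis and Saloff-Coste [4]. Expanding $\|\mathcal L\psi\|^2$ over pairs of moves is the discrete Bochner method, which Boudou et al. [3] use to prove spectral gaps. We use it to control second differences in a chain whose gap may be very small. Two features make this work under sparse priors. Errors are charged to states in which two tokens share a topic, where the interaction weights have a bounded sum. The remaining terms are absorbed into $\mathcal T$ itself.

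The projection inequalities in Theorem 5.3 are of the kind used for noncommutative union bounds [6, 18]. Rebuilding a Monte Carlo state from its random numbers, as in Section 7, has been used for particle methods [10].

Our results have several limits. They concern Gibbs samplers, and give no bound on the approximation error of variational algorithms such as SCVB0. They compare eigenvalues and variances, not mixing times from the worst starting state. The constant $2^{17}$ is crude, so the theorem identifies the scaling and is not a useful numerical estimate. We do not claim that the dependence on $W\eta$ is sharp when $W\eta<1$.

## 9 Conclusions

Collapsing speeds up a sweep of Gibbs sampling for LDA by at most a factor set by the priors, however large or difficult the corpus. In the usual sparse regime, keeping $\Theta$ costs a factor of order $1/\alpha$ in the worst case, keeping $\Phi$ costs $1/\eta$, and keeping both costs their product. An algorithm that can replay its random numbers avoids this cost without storing assignments.

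Two questions remain. One is whether a fixed scan order can be much slower than a random one for LDA. The answer bears on partially collapsed samplers whose inner sweep is systematic. The other is whether Theorem 4.1 has an analogue for relative entropy, which would give better control from a cold start.

## Appendix A. Bounding the Flux by Second Differences

Both appendices assume only the pair condition.

### A.1 Notation for a pair

Fix $i\ne i'$. We write a configuration as $(y,k,k')$, with $k=z_i$ and $k'=z_{i'}$, and often suppress $y$. The quantities $\mu,p,p',\rho,\kappa$ depend on $y$ only. Put
$$s_k=1-\frac1{\rho_k},\qquad\sigma=[k=k']\,s_k,\qquad\omega=[k=k']\,\kappa_k .$$
By (8), $|s_k|\le R$, and therefore
$$|\sigma|\le R\,\omega,\qquad\sigma^2\le R^2\omega.\tag{15}$$
The conditional distribution of token $i$ is
$$q_{il}=\frac{p_l\,\rho_l^{[l=k']}}{Z_{k'}},\qquad Z_{k'}=1-p_{k'}+p_{k'}\rho_{k'}.$$
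Since $Z_{k'}$ lies between $1$ and $\rho_{k'}$,
$$1/R\le Z_{k'}\le R\rho_{k'}.\tag{16}$$

Remove the interaction between the two tokens by setting
$$\pi_0=(1-\sigma)\pi=\mu\,p_kp'_{k'} .$$
We do not normalize $\pi_0$, and we write $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ for its inner product and norm. Let $J$ average $k$ over $p$, and let $J'$ average $k'$ over $p'$. These are commuting orthogonal projections for $\pi_0$. Define
$$\Psi=(I-J)(I-J')\psi,\qquad h=\|\Psi\|_0^2,\qquad\varepsilon=\mathbb E[\omega e_i],\qquad\varepsilon'=\mathbb E[\omega e_{i'}].$$
Let $\mathcal H$ be the sum of $h$ over all ordered pairs $i\neq i'$.

The error terms $\varepsilon$ have a bounded sum. To see this, fix $z$, a token $i$ with $z_i=k$, and a group $g\ni i$. There are $N_{gk}-1$ other tokens $i'$ of $g$ in topic $k$, and the group contributes $1/(N_{gk}-1)$ to $\omega$ for each of them. Hence $\sum_{i'}\omega\le n$, and (5) gives
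$$\sum_{i\ne i'}(\varepsilon+\varepsilon')\le4n\,\mathcal E.\tag{17}$$

### A.2 Proof of (10)

Expand the squares in (6). The terms with $i=i'$ contribute at most $2n\mathcal E$, by (5).

For $i\ne i'$, the product $f_{il}f_{i'l}$ vanishes unless $l\notin\{k,k'\}$, and in that case $N_{gl}=N^\circ_{gl}$. The ordered pair therefore contributes $\mathbb EM$, where
$$M=\sum_l\kappa_l\,|f_{il}f_{i'l}| .$$
Split the measure as $\pi=\sigma\pi+\pi_0$. Since $\kappa_l\le n$, we have $M\le\frac n2(e_i+e_{i'})$. By (15),
$$\mathbb E[\sigma M]\le\tfrac12nR\,(\varepsilon+\varepsilon').\tag{18}$$

For the part under $\pi_0$, put $u=\psi(l,k')-\psi(k,k')$ and $u'=\psi(k,l)-\psi(k,k')$. When $l\notin\{k,k'\}$, (16) gives $q_{il}\le Rp_l$ and $q_{i'l}\le Rp'_l$. Hence
$$\sum_z\pi_0M\le\frac{R^2}2\sum_{y,k,k',l}\nu\,(u^2+u'^2),\qquad\nu\triangleq\mu\,\kappa_l\,p_kp'_{k'}p_lp'_l.\tag{19}$$

We now move the difference $u$ to the state in which both tokens are in topic $l$. Since $\psi-\Psi$ is a function of $k$ plus a function of $k'$, we have $u=u_1+u_2$, where
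$$u_1=\psi(l,l)-\psi(k,l),\qquad u_2=\Psi(l,k')+\Psi(k,l)-\Psi(k,k')-\Psi(l,l).$$

For $u_1$, observe that
$$\pi(y,l,l)\,e_i(y,l,l)=\frac{\rho_l}{Z_l}\,\mu\,p_lp'_l\sum_kp_ku_1^2 .$$
Since $\omega(y,l,l)=\kappa_l$, (16) gives $\sum\nu u_1^2\le R\varepsilon$.

For $u_2$, fix $y$ and $l$. Because $J\Psi=J'\Psi=0$, its four terms are orthogonal as functions of $(k,k')$ under $p\otimes p'$. The square of each term, summed over $y,k,k',l$ against $\mu\,p_kp'_{k'}p_lp'_l$, is at most $h$. Hence $\sum\nu u_2^2\le4nh$.

Using $u^2\le5u_1^2+\frac54u_2^2$, we obtain $\sum\nu u^2\le5R\varepsilon+5nh$. The same bound holds for $u'$ with $\varepsilon'$. Together with (18) and (19), this gives
$$\mathbb EM\le5nR^2h+\big(\tfrac52R^3+\tfrac12nR\big)(\varepsilon+\varepsilon').$$
Summing over pairs and using (17),
$$\mathcal T\le5nR^2\mathcal H+(2n+10nR^3+2n^2R)\,\mathcal E,$$
which implies (10). ∎

## Appendix B. Bounding the Second Differences

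We keep the notation of Appendix A and write $d=d_i$, $d'=d_{i'}$. Define
$$v=s_{k'}f_{ik'},\qquad v'=s_kf_{i'k}.$$
Each is a multiple of the flux of one token into the topic of the other. Both vanish when $k=k'$, so any product containing $v$ or $v'$ has the same integral under $\pi$ and $\pi_0$.

**Step 1: removing the interaction.** We have $q_{il}=p_l/Z_{k'}+[l=k']\,s_{k'}q_{ik'}$. Since $\sum_lp_l(\psi(l,k')-J\psi)=0$,
$$E_i\psi-J\psi=s_{k'}q_{ik'}\big(\psi(k',k')-J\psi\big)=Jv .$$
The same holds for $i'$. Thus
$$(I-J)\psi=d+Jv,\qquad(I-J')\psi=d'+J'v'.\tag{20}$$
Next use $q_{ik'}^2\le q_{ik'}$ and the detailed balance relation $\pi(k,k')q_{ik'}=\pi(k',k')q_{ik}$. With (15), these give
$$\|v\|_0^2\le\sum_{y,k'}s_{k'}^2\,\pi(k',k')\sum_kq_{ik}\big(\psi(k',k')-\psi(k,k')\big)^2=\mathbb E[\sigma^2e_i]\le R^2\varepsilon.\tag{21}$$
Likewise $\|v'\|_0^2\le R^2\varepsilon'$.

**Step 2: one pair.** Since $J$ and $J'$ commute, (20) gives
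$$h=\langle(I-J)\psi,(I-J')\psi\rangle_0=\langle d+Jv,\ d'+J'v'\rangle_0.$$
We bound the four terms. By (5) and (15),
$$\langle d,d'\rangle_0=\mathbb E[dd']-\mathbb E[\sigma dd']\le\mathbb E[dd']+\tfrac12R(\varepsilon+\varepsilon').$$
Applying $I-J'$ to the first identity in (20) gives $J'd=d-\Psi+(I-J')Jv$. Therefore
$$\langle d,J'v'\rangle_0=\langle J'd,v'\rangle_0\le\mathbb E[dv']+\sqrt h\,\|v'\|_0+\|v\|_0\|v'\|_0 .$$
The term $\langle Jv,d'\rangle_0$ is symmetric to this one, and $\langle Jv,J'v'\rangle_0\le\|v\|_0\|v'\|_0$.

Add the four bounds. Use $\sqrt h\,(\|v\|_0+\|v'\|_0)\le h/2+\|v\|_0^2+\|v'\|_0^2$ and then (21). The result is
$$\frac h2\le\mathbb E[dd'+dv'+d'v]+3R^2(\varepsilon+\varepsilon').\tag{22}$$

**Step 3: summing over pairs.** The first terms sum to
$$\sum_{i\ne i'}\mathbb E[d_id_{i'}]=\|\mathcal L\psi\|^2-\mathcal E\le\|\mathcal L\psi\|^2 .$$

For the second terms, fix $z$ and $i$, with $z_i=k$. Only tokens $i'$ outside topic $k$ have $v'\ne0$. For such a token, $N^\circ_{gk}+1=N_{gk}$ in every group containing $i$ and $i'$. By (8),
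$$\sum_{i'\ne i}|v'|\le R\sum_{g\ni i}\frac{T_{gk}}{N_{gk}} .$$
Each pair $(g,k)$ arises from exactly $N_{gk}$ tokens $i$. The Cauchy–Schwarz inequality therefore gives
$$\sum_{i\ne i'}\mathbb E|dv'|\le R\,(n\mathcal E)^{1/2}\Big(\mathbb E\sum_{g,k:\,N_{gk}\ge1}\frac{T_{gk}^2}{N_{gk}}\Big)^{1/2}\le R\sqrt{2n\mathcal E\mathcal T}.$$
The terms $d'v$ have the same sum. With (17), the sum of (22) over all ordered pairs becomes
$$\frac{\mathcal H}2\le\|\mathcal L\psi\|^2+2R\sqrt{2n\mathcal E\mathcal T}+12nR^2\mathcal E .$$
Since $4\sqrt2\le6$, this proves (11). ∎
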